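\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\va}{\overline{a}}
\newcommand{\vu}{\overline{u}}
\newcommand{\vx}{\overline{x}}
\newcommand{\vy}{\overline{y}}
\newcommand{\vz}{\overline{z}}
\newcommand{\FCirc}{\mathbf{FCirc}_R}
\newcommand{\FSAC}{\mathbf{FSAC}^0_R}
\newcommand{\DPA}{\mathbf{DPA}_R}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fpos}{f^{\mathrm{pos}}}
\newcommand{\fatt}{f^{\mathrm{att}}}
\newcommand{\fact}{f^{\mathrm{act}}}
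\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\val}{val}

\title{A Short Proof that Average Attention\\ Simulates Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ehrmuth and Strieker proved that a transformer encoder with average hard attention and polynomial activation functions can evaluate constant-depth circuits of unbounded addition, binary multiplication and $\sign$ gates that it receives as input.
We give a simpler proof with the same model, encoding, dimension and number of layers.
One attention head evaluates both sums and products, and $\sign$ is the difference of two further heads.
For circuits without $\sign$ gates, this leaves a single head and half as many layers.
The proof covers all rings of the original theorem, including noncommutative and partially ordered ones.
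\end{abstract}

\section{Introduction}

Circuits are a standard yardstick for the expressivity of transformers \citep{Vaswani2017}.
\citet{Hao2022} placed the languages of unique hard attention transformers in $\mathbf{AC}^0$, and \citet{Strobl2023} obtained a uniform $\mathbf{TC}^0$ bound for average hard attention with floating-point numbers.
In the other direction, \citet{Merrill2023} constructed transformers that evaluate a threshold circuit written in their input, using two layers for each level of the circuit.
For real-valued computation, \citet{Barlag2024} related graph neural networks to arithmetic circuits.

\citet{Ehrmuth2026} made such a comparison for average attention transformers whose activation functions are arithmetic circuits over a ring $R$.
They showed that these transformers stay within $\FSAC[\sign]$, and that one transformer of dimension $9$ with $2K$ layers simulates all circuits of depth at most $K$ over the gates of this class.
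The simulation, their Theorem~4.11, is the difficult direction.
They reach it by modifying a construction with generalized attention several times.
The final version uses eight heads in each pair of layers: one to move values along edges, one to count predecessors, one to add, two to select the factors of a product, two for a zero test and one to tell positive from negative values.

\paragraph{Main Results}
We prove the simulation theorem directly, with three heads in each pair of layers (Theorem~\ref{thm:main}).
The simplification comes from three observations.
\begin{itemize}
\item An edge leaving a gate can evaluate that gate from the average of the edges entering it. Moving, counting and adding then become one step. Inputs and constants are covered by the same step once they are given a loop.
\item If the $i$-th edge into a gate stores $(i-1)v$ next to its value $v$, the same average also determines both factors of a product, in order. No head has to select them.
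\item A head that compares $v$ with $0$ returns an unwanted average when there is a tie. The head that compares $-v$ with $0$ returns the same average, so their difference is exactly $\sign(v)$. No zero test is needed.
\end{itemize}
Besides the model and the encoding, we keep four devices from \citet{Ehrmuth2026}: interpolation of gate types, a quadratic score for finding a gate, recovery of the fan-in from the average edge number, and a score that multiplies a value by a bit.
The quadratic score already appears in \citet[Lemma~B.1]{Strobl2024}, who generalize a technique of \citet{Barcelo2024}.
All facts that we use are proved below.
We do not revisit the variants with product pooling, leftmost attention or further gate types.

\paragraph{Organization}
Section~\ref{sec:prelim} recalls the two models.
Section~\ref{sec:upper} contains the easy direction of the correspondence, which is included for completeness and is not new.
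Section~\ref{sec:main} constructs the two layers and determines what each of them does.
The Appendix assembles these pieces into proofs of the two theorems.

\section{Preliminaries}
\label{sec:prelim}

The definitions follow \citet{Ehrmuth2026}, restricted to average attention.
Vectors are overlined, and $S^*$ is the set of finite sequences over $S$.

\subsection{Algebra}

Throughout, $R$ is a \emph{$\Z$-ordered ring extension of $\Q$}.
That is, $R$ contains $\Q$ as a subring with the same identity and has a partial order which restricts to the usual one on $\Z$.
The order is preserved by addition and by multiplication with nonnegative elements.
The main examples are $\Q$ and $\mathbb{R}$.
We do not assume that $R$ is commutative.
Rational numbers nevertheless commute with all elements, because integers do and hence so do their inverses.

We put $\sign(x)=1$ if $x>0$, $\sign(x)=-1$ if $x<0$, and $\sign(x)=0$ otherwise.
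For a partial order, the last case extends the usual definition to elements that are incomparable with $0$.

\subsection{Arithmetic Circuits}

\begin{definition}
A \emph{circuit} is a finite directed acyclic graph whose nodes, called \emph{gates}, have the following types.
Input and constant gates have no predecessors, and we call them \emph{sources}.
Addition gates have any positive number of predecessors, multiplication gates have two, and $\sign$ and output gates have one.
Output gates have no successors.
The $k$ edges into a gate are numbered $1,\dots,k$ by a function $\alpha$.

An input vector $\vu$ assigns a value $\val(g)\in R$ to every gate $g$.
A source has its component of $\vu$ or its constant, an output gate copies its predecessor, and every other gate applies its operation to its predecessors in the order given by $\alpha$.
The \emph{height} of a gate is the maximum length of a path from a source to it.
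The \emph{depth} of the circuit is the maximum height of an output gate, and its \emph{size} is the number of gates.
\end{definition}

Thus paths from constants count towards the depth, and an empty sum is written as the constant $0$.
The induction of \citet[proof of Theorem~4.4]{Ehrmuth2026} relies on the same two conventions.\footnote{Their definition of depth mentions only input gates, but it has to be read as including constants. Otherwise $n$ squarings of the constant $2$ would produce $2^{2^n}$ at no cost in depth, whereas the outputs of a fixed circuit transformer over $\Q$ are polynomially bounded in the largest absolute value in its input. An addition gate without predecessors would not appear in their encoding at all.}

We write $\FCirc[\sign]$ for the functions computed by a single circuit and $\FCirc$ for those that need no $\sign$ gates.
The latter class contains every map whose components are fixed expressions in $+$, $-$, $\times$ and constants.
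The class $\FSAC[\sign]$ consists of the functions on sequences that are computed by a family of circuits of polynomial size and constant depth, with one circuit for each input length.
A sequence of vectors is identified with the list of its components.

\subsection{Characteristic Functions}

Gate types are represented by a fixed set $T=\{t_{\mathrm{in}},t_{\mathrm{c}},t_{\mathrm{out}},t_+,t_\times,t_{\sign}\}$ of six rational numbers.
If $R$ is a field, any six of its elements work equally well.
For each type $\tau$, the Lagrange polynomial
\[
\chi_\tau(x)=\prod_{t\in T\setminus\{t_\tau\}}\frac{x-t}{t_\tau-t}
\]
belongs to $\FCirc$, equals $1$ at $t_\tau$ and vanishes on the rest of $T$.

\subsection{Average Attention Transformers}

For a sequence of scores $\va\in R^n$, let $M$ be the set of positions $j$ for which no $a_l$ is greater than $a_j$.
Put $\avg(\va)_j=1/|M|$ for $j\in M$ and $\avg(\va)_j=0$ otherwise.

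\begin{definition}
A \emph{head} of dimension $d$ is given by an attention function $\fatt\colon R^d\times R^d\to R$.
On a sequence $\vy^1,\dots,\vy^n$, its result at a member $\vx$ of the sequence is
\[
\vz=\sum_{j=1}^n\avg(\va)_j\,\vy^j,\qquad\text{where } a_j=\fatt(\vx,\vy^j).
\]
We say that $\vx$ \emph{attends} to the vectors with positions in $M$.
A \emph{layer} has $H$ heads and an activation function $\fact\colon(R^d)^{H+1}\to R^d$.
It simultaneously replaces each $\vx$ by $\fact(\vx,\vz^1,\dots,\vz^H)$, where $\vz^1,\dots,\vz^H$ are the results of the heads at $\vx$.
An \emph{average attention transformer} maps the $j$-th of its $n$ input vectors $\vx$ to $\fin(\vx)+\fpos(j,n)\in R^d$ and then applies a fixed sequence of layers.
Here $\fin$ is the input embedding and $\fpos$ is the positional embedding.
\end{definition}

Let $\DPA$ be the set of dot products $(\vx,\vy)\mapsto A\vx\cdot B\vy$ with $A,B\in R^{d\times d}$.
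A \emph{circuit transformer} is an average attention transformer with $\fpos=0$, attention functions in $\DPA$, and input embedding and activation functions in $\FCirc$.
In particular, its activation functions cannot use $\sign$.
In the notation of \citet{Ehrmuth2026}, these transformers form the class
\[
\mathbf{GT}_R\big(\FCirc,\{0\},\FCirc,\DPA,\mathbf{WS}_R(\avg)\big).
\]

\section{Simulating Transformers with Circuits}
\label{sec:upper}

Averaging is the only operation in a transformer whose number of arguments grows with the input.
A circuit can perform it by comparing all pairs of scores and then choosing $1/|M|$ from the constants $1,\frac12,\dots,\frac1n$.
This gives the following bound, which applies in particular to circuit transformers.

\begin{theorem}[{\citealp[Section~3]{Ehrmuth2026}}]
\label{thm:upper}
If the input embedding, attention functions and activation functions of an average attention transformer belong to $\FCirc[\sign]$, then the function it computes belongs to $\FSAC[\sign]$.
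\end{theorem}

\section{Simulating Circuits with Transformers}
\label{sec:main}

We identify the gates of a circuit with the numbers $1,2,\dots$, assigned in any order, and write $t(g)\in T$ for the type of gate $g$.

\begin{definition}[{\citealp[Definitions~4.1 and~4.3]{Ehrmuth2026}}]
The \emph{encoding} $E_C(C,\vu)$ of a circuit $C$ with input $\vu$ lists, in any order, the vectors
\begin{align*}
&\big(g,\,0,\,0,\,t(g),\,\val(g)\big) &&\text{for all sources } g,\\
&\big(g,\,h,\,\alpha(h,g),\,t(g),\,0\big) &&\text{for all edges } (h,g).
\end{align*}
A transformer \emph{simulates} $C$ if, for every $\vu$ and every output gate $g$, its output on $E_C(C,\vu)$ has fifth component $\val(g)$ at the position of the edge into $g$.
\end{definition}

The five components are called $x_s,x_p,x_i,x_t,x_v$, for successor, predecessor, edge index, type and value.

\subsection{Using Wires}

Give each source $g$ a loop $(g,g)$ with $\alpha(g,g)=1$, and call the edges and loops together \emph{wires}.
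Now every gate has an incoming wire, and the positions of the encoding correspond to the wires.
We append four components $x_{one},x_{ssq},x_w,x_b$ using the map
\[
L(s,p,i,t,v)=\big(s,\,p,\,i,\,t,\,v,\,1,\,s^2,\,(i-1)v,\,\chi_{\sign}(t)\big).
\]
A \emph{state} is a sequence that holds a vector $L(g,h,\alpha(h,g),t(g),v)$ at the position of each wire $(h,g)$.
The element $v\in R$ is arbitrary, and we say that the wire \emph{carries} $v$.
The input embedding
\[
\fin(s,p,i,t,v)=L(s,\,p+\lambda s,\,i+\lambda,\,t,\,v)
\qquad\text{with } \lambda=\chi_{\mathrm{in}}(t)+\chi_{\mathrm{c}}(t)
\]
turns the encoding into a state in which the loop at each source $g$ carries $\val(g)$.

Both of our activation functions output $L(x_s,x_p,x_i,x_t,v')$ for a polynomial expression $v'$ in their arguments.
They therefore belong to $\FCirc$, and the layers map states to states.
To describe a layer, it suffices to give its attention functions and the new value $v'$.

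\subsection{Simulating Arithmetic Gates}

The \emph{arithmetic layer} has one head, with the dot product
\[
\fatt_E(\vx,\vy)=2x_p\,y_s-x_{one}\,y_{ssq}.
\]
From the result $\vz$ of this head it computes
\begin{equation}
\label{eq:arith}
v'=\big(1-\chi_\times(z_t)\big)\,(2z_i-1)\,z_v\;+\;\chi_\times(z_t)\cdot 4\,(z_v-z_w)\,z_w .
\end{equation}

\begin{lemma}
\label{lem:arith}
Suppose that in some state the wires into a gate $h$ carry $a_1,\dots,a_k$, in the order given by $\alpha$.
After the arithmetic layer, every wire out of $h$ carries $a_1a_2$ if $h$ is a multiplication gate, and $a_1+\dots+a_k$ otherwise.
\end{lemma}

\begin{proof}
A wire out of $h$ has $x_p=h$, so its scores are the integers $h^2-(y_s-h)^2$.
Since $k\ge1$, it attends exactly to the wires into $h$.
Their average satisfies
\[
z_t=t(h),\qquad z_i=\frac{k+1}{2},\qquad z_v=\frac{a_1+\dots+a_k}{k},
\]
so $(2z_i-1)z_v=a_1+\dots+a_k$.
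If $h$ is a multiplication gate, then $k=2$ and $z_w=a_2/2$.
Hence $z_v-z_w=a_1/2$ and $4(z_v-z_w)z_w=a_1a_2$.
The value $\chi_\times(z_t)$ selects the appropriate term of~\eqref{eq:arith}.
\end{proof}

\subsection{Simulating Sign Gates}

The arithmetic layer treats a $\sign$ gate as a sum with one term.
It is therefore enough to apply $\sign$ on the wire that enters the gate, and these wires are marked by $x_b=1$.
The \emph{sign layer} has two heads, with the dot products
\[
\fatt_{\pm}(\vx,\vy)=\pm\,x_v\,y_b .
\]
From their results $\vz^+$ and $\vz^-$ it computes
\begin{equation}
\label{eq:sign}
v'=(1-x_b)\,x_v\;+\;x_b\,(z^+_b-z^-_b).
\end{equation}

\begin{lemma}
\label{lem:sign}
On any state, the sign layer replaces the value $v$ of each wire into a $\sign$ gate by $\sign(v)$ and leaves all other values unchanged.
\end{lemma}

\begin{proof}
If $x_b=0$, then $v'=x_v$.
If $x_b=1$, then $y_b$ takes both values in the state: it is $1$ at $\vx$ and $0$ at the loop of any source.
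Let $\mu$ be the average of $y_b$ over the whole state.
The vectors with $y_b=1$ have score $\pm x_v$ and all others have score $0$, so
\[
(z^+_b,\,z^-_b)=
\begin{cases}
(1,0) & \text{if } x_v>0,\\
(0,1) & \text{if } x_v<0,\\
(\mu,\mu) & \text{otherwise, as all scores are then maximal.}
\end{cases}
\]
In each case, $v'=z^+_b-z^-_b=\sign(x_v)$.
\end{proof}

A \emph{round} is an arithmetic layer followed by a sign layer.
Each round settles the wires into one more level of the circuit, which yields Theorem~4.11 of \citet{Ehrmuth2026}.
The last sentence below also halves the number of layers in their Theorem~4.7.

\begin{theorem}
\label{thm:main}
For every $\Z$-ordered ring extension $R$ of $\Q$ and every $K\in\N$, a single circuit transformer of dimension $9$, with $2K$ layers and two heads per layer, simulates all circuits of depth at most $K$ with unbounded addition, binary multiplication and $\sign$ gates.
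For circuits without $\sign$ gates, dimension $8$ and $K$ layers with one head each suffice.
\end{theorem}

\begin{example}
\label{ex:run}
Consider a circuit of depth $4$ for $\sign(u_1+u_2+u_3)\cdot u_3$.
Gates $1,2,3$ are the inputs, gate $4$ adds them, gate $5$ takes the sign, gate $6$ multiplies gates $5$ and $3$, and gate $7$ is the output.
Table~\ref{tab:run} shows the computation for $\vu=(1,-6,2)$.
In round $2$, wire $(4,5)$ receives $z_i=2$ and $z_v=-1$, so~\eqref{eq:arith} gives $-3$ and~\eqref{eq:sign} turns this into $-1$.
In round $4$, wire $(6,7)$ receives $z_v=\frac12$ and $z_w=1$, so~\eqref{eq:arith} gives $-2$.
\end{example}

\begin{table}[ht]
\centering
\caption{Values on the edges in Example~\ref{ex:run} after each round. The three loops carry $1$, $-6$ and $2$ throughout.}
\label{tab:run}
\medskip
\begin{tabular}{crrrrrrr}
\toprule
Round & $(1,4)$ & $(2,4)$ & $(3,4)$ & $(4,5)$ & $(5,6)$ & $(3,6)$ & $(6,7)$\\
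\midrule
1 & $1$ & $-6$ & $2$ & $0$ & $0$ & $2$ & $0$\\
2 & $1$ & $-6$ & $2$ & $-1$ & $0$ & $2$ & $0$\\
3 & $1$ & $-6$ & $2$ & $-1$ & $-1$ & $2$ & $0$\\
4 & $1$ & $-6$ & $2$ & $-1$ & $-1$ & $2$ & $-2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The simulation of $\FSAC[\sign]$ circuits by average attention comes down to the two update rules~\eqref{eq:arith} and~\eqref{eq:sign}.
The first reads a sum or a product off one average, and the second cancels a tie by symmetry.
As in the original theorem, the circuit is part of the input, arithmetic is exact, and the activation functions are allowed to multiply.
We leave open whether $K$ layers also suffice in the presence of $\sign$ gates.

\section*{Impact Statement}

This note simplifies a proof about an idealized model of transformers.
We do not foresee direct societal effects.

\begin{thebibliography}{8}

\bibitem[Barcel\'o et~al.(2024)]{Barcelo2024}
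Barcel\'o, P., Kozachinskiy, A., Lin, A.~W., and Podolskii, V.
Logical languages accepted by transformer encoders with hard attention.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2310.03817.

\bibitem[Barlag et~al.(2024)]{Barlag2024}
Barlag, T., Holzapfel, V., Strieker, L., Virtema, J., and Vollmer, H.
Graph neural networks and arithmetic circuits.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.17805.

\bibitem[Ehrmuth and Strieker(2026)]{Ehrmuth2026}
Ehrmuth, L. and Strieker, L.
Average attention transformers and arithmetic circuits.
arXiv:2605.04683, 2026.

\bibitem[Hao et~al.(2022)]{Hao2022}
Hao, Y., Angluin, D., and Frank, R.
Formal language recognition by hard attention transformers: Perspectives from circuit complexity.
\emph{Transactions of the Association for Computational Linguistics}, 10, 2022. arXiv:2204.06618.

\bibitem[Merrill and Sabharwal(2023)]{Merrill2023}
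Merrill, W. and Sabharwal, A.
The parallelism tradeoff: Limitations of log-precision transformers.
\emph{Transactions of the Association for Computational Linguistics}, 11, 2023. arXiv:2207.00729.

\bibitem[Strobl(2023)]{Strobl2023}
Strobl, L.
Average-hard attention transformers are constant-depth uniform threshold circuits.
arXiv:2308.03212, 2023.

\bibitem[Strobl et~al.(2024)]{Strobl2024}
Strobl, L., Angluin, D., Chiang, D., Rawski, J., and Sabharwal, A.
Transformers as transducers.
arXiv:2404.02040, 2024.

\bibitem[Vaswani et~al.(2017)]{Vaswani2017}
Vaswani, A., Shazeer, N., Parmar, N., Uszkoreit, J., Jones, L., Gomez, A.~N., Kaiser, {\L}., and Polosukhin, I.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $P(x)=\frac12\big(\sign(x)^2+\sign(x)\big)$ is the indicator of $x>0$.
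On the integers, $Z(x)=1-\sign(x)^2$ is the indicator of $x=0$.
For scores $a_1,\dots,a_n$, the indicator $m_j$ of $j\in M$ and the attention weights are therefore
\[
m_j=Z\Big(\sum_{l=1}^n P(a_l-a_j)\Big),
\qquad
\avg(\va)_j=m_j\sum_{k=1}^n\frac1k\,Z(m_1+\dots+m_n-k).
\]
These formulas, followed by the weighted sum, compute the result of one head at one position in constant depth and size $O(n^2)$.
Each application of the input embedding, an attention function or an activation function is a copy of a fixed circuit.
For fixed $n$, the positional embedding is a list of constants.
Since the numbers of layers and heads do not depend on $n$, connecting these parts gives constant depth and size $O(n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The transformer applies $\fin$ and then $K$ rounds.
So that all layers have two heads, we add an ignored copy of the head in each arithmetic layer.
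This is a circuit transformer of dimension $9$, and it depends on neither the circuit nor its input.

Fix a circuit of depth at most $K$ and an input.
Call a wire $(h,g)$ \emph{correct} if it carries $\sign(\val(h))$ when $g$ is a $\sign$ gate, and $\val(h)$ when it is not.
We show by induction on $r$ that
\begin{center}
after $r$ rounds, all wires into gates of height at most $r$ are correct.
\end{center}
For $r=0$ these wires are the loops, which $\fin$ sets correctly.

Assume the claim for $r$, and let $(h,g)$ be a wire into a gate of height at most $r+1$.
Then $h$ is a predecessor of $g$ or a source, so it has height at most $r$.
The wires into $h$ are thus correct after $r$ rounds.
By Lemma~\ref{lem:arith}, the next arithmetic layer writes $\val(h)$ on $(h,g)$.
Indeed, if $h$ is an addition or multiplication gate, this is the definition of $\val(h)$.
If $h$ is a source or a $\sign$ gate, its only incoming wire already carries $\val(h)$.
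It cannot be an output gate, because a wire leaves it.
By Lemma~\ref{lem:sign}, the wire $(h,g)$ is then correct after the following sign layer, which completes the induction.

Every output gate $g$ has height at most $K$.
Its incoming edge $(h,g)$ therefore carries $\val(h)=\val(g)$ after $K$ rounds, as required.

If there are no $\sign$ gates, the sign layers change nothing.
We can then omit them, along with the component $x_b$ and the ignored heads.
\end{proof}

\end{document}
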